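# More Samples Can Hurt: Nearly Tight Bounds for Cubic Regularized Quasi-Newton Methods with Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Kamzolov, Ziu, Agafonov and Takáč run the cubic regularized Newton method with a quasi-Newton matrix built from $m$ Hessian-vector products along uniformly random directions. They obtain second-order rates provided that a larger $m$ makes this matrix accurate enough. We determine how accurate it is in the worst case.

For Hessians $0\preceq A\preceq L_1I$ in dimension $d\ge5$, sampled BFGS started at $L_1I$ has error of order $L_1\min\{m,\sqrt d\}$ for $m\le d/20$ and of order $L_1d/m$ for $m\ge Cd$, up to logarithmic factors. So the error first grows with the number of samples. No update from the convex Broyden class, started at $\tau I$ with $0\le\tau\le L_1$, improves on the order $L_1\min\{1,d/m\}$.

These bounds carry over to iteration counts. With initial matrix $L_1I$, $m\le d/20$ and small $\varepsilon$, the adaptive Cubic L-BFGS method, whose regularization parameter never decreases, needs $\Omega(\min\{m,\sqrt d\}L_1R^2/\varepsilon)$ iterations. This is worse than gradient descent and is tight up to a logarithm. Under any other rule for the regularization it still needs $\Omega(\min\{1,d/m\}L_1R^2/\varepsilon)$ iterations. For $m\ge Cd$ this bound is attained, up to logarithms and the usual cubic Newton term.

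## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}f(x)$$
under two conditions.

**Assumption 1.1.** The function $f\in C^2$ satisfies $0\preceq\nabla^2f(x)\preceq L_1I$ and $\|\nabla^2f(x)-\nabla^2f(y)\|\le L_2\|x-y\|$ for all $x,y$.

**Assumption 1.2.** The function $f$ has a minimizer $x^*$, and $\|x-x^*\|\le R$ whenever $f(x)\le f(x_0)$.

An *$\varepsilon$-solution* is a point with $f(x)-f(x^*)\le\varepsilon$. Norms are Euclidean or spectral, and $\|v\|_B^2=v^\top Bv$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Kamzolov, Ziu, Agafonov and Takáč [1] show that the cubic regularized Newton method, with cubic parameter $M\ge2L_2$ and Hessian error $\delta$, finds an $\varepsilon$-solution in
$$O\big(\delta R^2/\varepsilon+\sqrt{MR^3/\varepsilon}\big)\tag{1}$$
iterations. For its accelerated version the bound is
$$O\big(\sqrt{\delta R^2/\varepsilon}+(MR^3/\varepsilon)^{1/3}\big).\tag{2}$$
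Their Table 1 lists the rates $\varepsilon^{-1/2}$ and $\varepsilon^{-1/3}$ for L-BFGS with sampling, on the premise that more samples reduce $\delta$. The estimate they prove for sampled updates is $\delta\le L_1$, for the zero initial matrix. We ask what the samples actually buy.

### 1.1 Quasi-Newton methods with sampling

Let $A$ be the current Hessian. The BFGS and DFP updates along $s$ are
$$\mathrm{BFGS}(B,s)=B-\frac{Bss^\top B}{s^\top Bs}+\frac{Ass^\top A}{s^\top As},\qquad
\mathrm{DFP}(B,s)=P^\top BP+\frac{Ass^\top A}{s^\top As},$$
where $P=I-ss^\top A/(s^\top As)$. A fraction with zero denominator is read as zero.

A *sampled matrix* is obtained from $\tau I$, where $0\le\tau\le L_1$, by $m\ge1$ updates along independent uniform unit directions. Each update is a convex combination of BFGS and DFP, with arbitrary and possibly adaptive weights. This is the convex Broyden class of [1]. We write $B^{\rm BFGS}$ and $B^{\rm DFP}$ for the two pure choices.

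The worst-case error is governed by
$$\Delta=\begin{cases}L_1\min\{m,\sqrt{1+d\tau/L_1}\},&m\le d/20,\\[2pt] L_1d/m,&m>d/20.\end{cases}$$

**Table 1.** Worst-case order of $\|B-A\|/L_1$ over $0\preceq A\preceq L_1I$, up to logarithmic factors.

| Update | $m\le\min\{\sqrt d,d/20\}$ | $\sqrt d\le m\le d/20$ | $m\ge Cd$ |
|---|---|---|---|
| BFGS, $\tau=L_1$ | $m$ | $\sqrt d$ | $d/m$ |
| DFP, $\tau=0$ | $1$ | $1$ | $d/m$ |
| Any sampled matrix, lower bound | $1$ | $1$ | $d/m$ |

Three remarks help to read the table.

- BFGS needs $\tau>0$ to use its memory. Started at zero, it almost surely has rank at most one and depends only on the last sample.
- The first two entries for BFGS are attained by a Hessian of rank one. Fast decay of the spectrum does not remove them.
- The obstacle is the update formula. The samples themselves determine $A$ as soon as $m\ge d$.

### 1.2 Why more samples can hurt

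Take $A=e_1e_1^\top$ and start from $I$. Every BFGS update adds $1$ to the entry $B_{11}$. It subtracts only about $B_{11}^2/d$, because a random direction has little overlap with $e_1$. Hence $B_{11}$ grows linearly until it reaches the order $\sqrt d$.

The unregularized step is unaffected. By the secant equation it moves far along the last sampled direction and solves the problem. Regularization forbids this long step, so the method has to use the inflated curvature.

For $m\gg d$ another effect takes over. The inverse BFGS matrix records the progress of $m$ exact line searches along the sampled directions. When many directions have curvature $L_1$, these searches cannot resolve curvature below $L_1d/m$.

### 1.3 Related literature

**Sampled and randomized updates.** Sampled L-BFGS is due to Berahas, Jahani, Richtárik and Takáč [2]. Their bound on its largest eigenvalue is linear in $m$. We show that this growth does occur up to $m\approx\sqrt d$, and essentially no further.

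Gower and Richtárik [3] proved linear convergence of randomized updates for positive definite matrices. Building on Rodomanov and Nesterov [4], Lin, Ye and Zhang [6] obtained the rate $(1-1/(d\kappa))^m$ for the Broyden class, where $\kappa$ is the condition number. They obtained rates free of $\kappa$ for SR1 and for BFGS with rescaled directions. These are the closest results to ours. For plain BFGS they give nothing when $A$ is singular. Applied to $A+\delta I$, they give $\tilde O(dL_1/\delta)$ samples for a modified update. Our upper bounds concern the unmodified update.

**Oracle lower bounds.** The optimal complexity for a given Hessian error is known [7, 8], as are lower bounds for matrix-vector queries [9, 10]. Such bounds apply to all methods. They therefore cannot show that one method is slower than gradient descent, and they cannot show that a quadratic is hard when $m\ge d$. A recent lower bound for BFGS with history on convex functions is in [11].

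**Tools.** The one-step minimization formula in Appendix A is classical and is used in [1, 5]. Determinant arguments for BFGS are classical too; see [12]. We also use backward coupling in the spirit of [13] and the trace exponential method of [14].

### 1.4 Contribution

- **Lower bounds on the error.** Every sampled matrix has worst-case error $\Omega(\Delta)$. This holds even for the directional notion of error introduced in [1].
- **Lower bounds on iterations.** For small $\varepsilon$, the adaptive method of [1] needs $\Omega(\Delta R^2/\varepsilon)$ iterations. For $\tau=L_1$, its accelerated version needs $\Omega(\sqrt{\Delta R^2/\varepsilon})$ on runs that maintain its estimating-sequence inequality. Two further examples allow any rule for the regularization.
- **Upper bounds without a condition number.** Up to logarithms, the error $\Delta$ is attained by BFGS when $m\le d/20$ and $\tau>0$, by BFGS when $m\ge Cd$ and $\tau=L_1$, and by DFP for every $m$ when $\tau=0$.

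We do not determine the error of BFGS in the window $d/20<m<Cd$.

### 1.5 Organization

Sections 2 and 3 give the lower bounds for the basic and accelerated methods. Section 4 gives the upper bounds. All proofs are in the appendices.

## 2 Lower bounds for the adaptive cubic quasi-Newton method

Given $x$, a matrix $B\succeq0$ and $\delta\ge0$, the cubic step is
$$h=\arg\min_u\Big\{\langle\nabla f(x),u\rangle+\tfrac12\|u\|_B^2+\tfrac\delta2\|u\|^2+\tfrac M6\|u\|^3\Big\}.$$
Equivalently,
$$(B+\lambda I)h=-\nabla f(x),\qquad\lambda=\delta+\tfrac M2\|h\|.\tag{3}$$
For $\delta>0$ and $g_+=\nabla f(x+h)$, the step is *accepted* if
$$\langle g_+,-h\rangle\ge\min\Big\{\frac{\|g_+\|^2}{4\delta},\frac{\|g_+\|^{3/2}}{\sqrt{3M}}\Big\}.\tag{4}$$
By [1, Lemma A.3], inequality (4) holds whenever $M\ge2L_2$ and
$$\|(\nabla^2f(x)-B)h\|\le\delta\|h\|.\tag{5}$$

The *adaptive method* [1, Algorithm 1] forms a sampled matrix at $x_t$ from fresh directions. It increases $\delta$ until (4) holds and then sets $x_{t+1}=x_t+h$. The accepted values $\delta_t$ are nondecreasing.

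**Theorem 2.1.** Fix $d\ge5$, $m\ge1$, positive $L_1,L_2,R$, $M\ge2L_2$ and $\tau\in[0,L_1]$. For every $\varepsilon$ that is small enough in terms of these parameters, there is a function satisfying Assumptions 1.1 and 1.2 with the following property. With probability at least $0.9$, the sampled matrix $B$ at $x_0$ fails (4) for every $\delta\in(0,c\Delta)$.

On this event (5) fails for the same values of $\delta$, and $\|B-\nabla^2f(x_0)\|\ge c\Delta$.

**Theorem 2.2.** On the function of Theorem 2.1, with probability at least $0.9$, the adaptive method needs at least $c\Delta R^2/\varepsilon$ iterations to find an $\varepsilon$-solution.

Thus, for sampled L-BFGS with a fixed $\tau>0$, the factor in front of $L_1R^2/\varepsilon$ in [1, Theorem 4.1] cannot be an absolute constant. There is no conflict with [1, Lemma C.3], which takes $\tau=0$.

Both theorems also cover the customary scaling $\tau=\|As\|^2/(s^\top As)$. On the instances used for $\tau=L_1/2$, this ratio equals $L_1/2$ at $x_0$.

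Theorem 2.2 relies on $\delta_t$ being nondecreasing. The next result does not.

**Theorem 2.3.** Consider the steps (3), with freshly sampled matrices, any $M>0$, and values $\delta_t\ge0$ chosen by any rule.

(a) Let $d\ge5$, $\tau=L_1$ and $\varepsilon\le L_1R^2/8$. There is a quadratic satisfying Assumptions 1.1 and 1.2 on which, with probability at least $0.9$, an $\varepsilon$-solution requires at least
$$c\min\{1,d/m\}\,L_1R^2/\varepsilon$$
iterations.

(b) Let $m\le d/20$, $f(x)=\frac{L_1}2\langle e_1,x\rangle^2$ and $x_0=Re_1$. With probability at least $0.9$, we have $f(x_t)\ge f(x_0)/4$ for all
$$t\le c\min\big\{m,\ \sqrt{d\tau/L_1},\ (MR/L_1)^{2/7}d^{3/7}\big\}.$$

Gradient descent minimizes the function in (b) in one step. By (a), when $\tau=L_1$, the rate $O(\sqrt{MR^3/\varepsilon})$ requires
$$m=\Omega\big(dL_1\sqrt{R/(M\varepsilon)}\big)$$
as $\varepsilon\to0$. This is far more than the $d$ products that give the exact Hessian.

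## 3 Lower bound for the adaptive accelerated method

Put $\theta_t=3/(t+3)$, $b_t=(t+1)(t+2)/2$ and $W_t=\sum_{j=0}^tb_j=b_t/\theta_t$. The accelerated method [1, Algorithm 2] starts with $y_0=x_0$. It obtains $x_{t+1}$ by an accepted step from $(1-\theta_t)x_t+\theta_ty_t$, again with nondecreasing $\delta_t$. Then $y_{t+1}$ minimizes
$$\psi_{t+1}(x)=\frac{\kappa_{2,t}}2\|x-x_0\|^2+\frac{\kappa_{3,t}}3\|x-x_0\|^3+\sum_{j=0}^tb_j\big[f(x_{j+1})+\langle\nabla f(x_{j+1}),x-x_{j+1}\rangle\big].$$
We allow $2\le\kappa_{2,t}/(\delta_t\theta_tb_t)\le4$ and $0\le\kappa_{3,t}\le12M$, which includes the choices made in [1].

The bound (2) is derived from the estimating-sequence inequality
$$W_tf(x_{t+1})\le\min_x\psi_{t+1}(x).\tag{6}$$
The full algorithm in [1] has safeguards intended to maintain it. We take (6) as a hypothesis, so the details of those safeguards play no role.

**Theorem 3.1.** Let $\tau=L_1$, let $\varepsilon$ be small enough, and take the function of Theorem 2.1. With probability at least $0.9$, the following holds. If (6) is true for all $t<T$ and $x_T$ is an $\varepsilon$-solution, then
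$$T\ge c\sqrt{\Delta R^2/\varepsilon}.$$

## 4 Quasi-Newton approximation

In this section $A$ is any matrix with $0\preceq A\preceq L_1I$. The first theorem shows where the growth of the error stops.

**Theorem 4.1.** For $0<\tau\le L_1$, every $m\ge1$ and $0<\zeta\le1/2$, with probability at least $1-\zeta$,
$$\|B^{\rm BFGS}-A\|\le CL_1\min\big\{m,\ \sqrt{1+d\tau/L_1}\,\log(d/\zeta)\big\}.$$

The second describes its eventual decay.

**Theorem 4.2.** Let $m\ge Cd$. Let $E=B^{\rm BFGS}-A$ with $\tau=L_1$, or $E=A-B^{\rm DFP}$ with $\tau=0$. Then $E\succeq0$, and with probability at least $0.9$,
$$\|E\|\le C\|A\|\frac dm\log^2m.$$
If $\operatorname{tr}A\ge C\|A\|\log m$, then with the same probability
$$E\preceq\frac Cm\big(dA+(\operatorname{tr}A)I\big).\tag{7}$$

For DFP with $\tau=0$ we also always have $E\preceq A$. Together with Theorem 2.1, these bounds give Table 1.

**Corollary 4.3.** Suppose that Assumptions 1.1 and 1.2 hold and $M\ge2L_2>0$. Use sampled BFGS matrices.

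(a) Let $m\le d/20$ and $\tau>0$. Start with $0<\delta\le L_1$ and increase it by doubling. With probability at least $0.9$, the first $T$ accepted values are at most $C\Delta\log(dT)$. Hence (1) and (2) match Theorems 2.2 and 3.1 in their leading terms, up to a logarithm.

(b) Let $m\ge Cd$ and $\tau=L_1$. The steps (3) with $\delta_t=0$ find an $\varepsilon$-solution in an expected number of iterations
$$O\Big(1+\frac{d\log^2m}m\,\frac{L_1R^2}\varepsilon+\sqrt{MR^3/\varepsilon}\Big).$$
The middle term matches Theorem 2.3(a) up to $\log^2m$.

## References

[1] D. Kamzolov, K. Ziu, A. Agafonov, M. Takáč. Cubic regularization is the key! The first accelerated quasi-Newton method with a global convergence rate of $O(k^{-2})$ for convex functions. arXiv:2302.04987, 2023.

[2] A. S. Berahas, M. Jahani, P. Richtárik, M. Takáč. Quasi-Newton methods for machine learning: forget the past, just sample. *Optim. Methods Softw.*, 2022.

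[3] R. M. Gower, P. Richtárik. Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms. *SIAM J. Matrix Anal. Appl.*, 2017.

[4] A. Rodomanov, Yu. Nesterov. Greedy quasi-Newton methods with explicit superlinear convergence. *SIAM J. Optim.*, 2021.

[5] A. Rodomanov, Yu. Nesterov. Rates of superlinear convergence for classical quasi-Newton methods. *Math. Program.*, 2022.

[6] D. Lin, H. Ye, Z. Zhang. Explicit convergence rates of greedy and random quasi-Newton methods. *J. Mach. Learn. Res.*, 2022.

[7] A. Agafonov et al. Advancing the lower bounds: an accelerated, stochastic, second-order method with optimal adaptation to inexactness. *ICLR*, 2024.

[8] L. Chen, C. Liu, L. Luo, J. C. S. Lui, J. Zhang. Optimal convex optimization with inexact second-order oracles. arXiv:2607.24520, 2026.

[9] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

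[10] M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[11] L. Ding, Q. Jin, J. Yang, B. Zhou. On the complexity of BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009, 2026.

[12] R. H. Byrd, J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 1989.

[13] J. G. Propp, D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures Algorithms*, 1996.

[14] R. Ahlswede, A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory*, 2002.

[15] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

## A Formulas for sampled matrices

The updates do not depend on the length of $s$, so we take the directions to be standard Gaussian. **We number them backwards:** $s_1$ is used last and $s_m$ first.

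Theorems 4.1 and 4.2 are immediate for $A=0$, because each BFGS update then lowers the rank of a nonzero $B$ almost surely. So assume $A\ne0$, and put
$$a_k=s_k^\top As_k>0,\qquad G=\sum_{k=1}^ms_ks_k^\top/a_k.$$

We use three standard facts [15].

- **(F1)** For $X\succeq0$, $\ \mathbb P(|s^\top Xs-\operatorname{tr}X|>\frac12\operatorname{tr}X)\le2\exp(-c\operatorname{tr}X/\|X\|)$.
- **(F2)** For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$, with probability at least $1-2e^{-t^2/2}$.
- **(F3)** The unit sphere of a $d$-dimensional Euclidean space has an $r$-net with at most $(1+2/r)^d$ points.

A *path from $v$* is a sequence $v_0=v$, $v_k=v_{k-1}-\alpha_ks_k$ with real coefficients $\alpha_k$. It is *exact* if $\langle As_k,v_k\rangle=0$ for all $k$.

**Lemma A.1.** Every sampled matrix satisfies $B^{\rm BFGS}\preceq B\preceq B^{\rm DFP}$. With minima taken over paths from $v$,
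$$v^\top B^{\rm BFGS}v=\min\Big\{\sum_k\frac{\langle As_k,v_{k-1}\rangle^2}{a_k}+\tau\|v_m\|^2\Big\},\tag{8}$$
$$v^\top(B^{\rm BFGS}-A)v=\min\Big\{\sum_k\frac{\langle As_k,v_k\rangle^2}{a_k}+v_m^\top(\tau I-A)v_m\Big\}.\tag{9}$$
For DFP the same formulas hold with the exact path in place of the minimum.

*Proof.* For $B\succeq0$,
$$v^\top\mathrm{BFGS}(B,s)v=\frac{\langle As,v\rangle^2}{s^\top As}+\min_\alpha\|v-\alpha s\|_B^2.$$
DFP corresponds to $\alpha=\langle As,v\rangle/(s^\top As)$. Both updates are therefore monotone in $B$, and BFGS is the smaller one. Induction gives the ordering and (8). The quantity $\|v\|_A^2-\langle As_k,v\rangle^2/a_k$ has the same value at $v_{k-1}$ and $v_k$. Summing these identities gives (9). ∎

In particular, $B\succeq A$ when $\tau=L_1$, and $0\preceq B\preceq A$ when $\tau=0$.

Next, given $w$, minimize $q(z)=\langle w,z\rangle+\frac12\|z\|_A^2$ by exact line searches:
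$$z_0=0,\qquad w_k=w+Az_k,\qquad z_k=z_{k-1}-s_k\langle s_k,w_{k-1}\rangle/a_k.$$
Define
$$D_k(w)=-2q(z_k)=\sum_{j\le k}\langle s_j,w_{j-1}\rangle^2/a_j,\qquad D=D_m.$$
Each $D_k$ is a quadratic form in $w$. If $w=Av$, then $v+z_k$ is the exact path from $v$. Hence
$$v^\top B^{\rm DFP}v=D(Av)+\tau\|v+z_m\|^2.\tag{10}$$

**Lemma A.2.** For all $u$ and $k\le m$,
$$\langle u,z_k\rangle^2\le D(w)\|u\|_G^2,\qquad D(w)\le4\|w\|_G^2,\qquad\|z_m\|_A^2\le\|w\|_G^2.\tag{11}$$
If $\tau>0$, the matrix $H=(B^{\rm BFGS})^{-1}$ satisfies
$$\|w\|_H^2=D(w)+\|w_m\|^2/\tau.\tag{12}$$

*Proof.* The first inequality is Cauchy–Schwarz. It gives
$$D(w)+\|z_m\|_A^2=-2\langle w,z_m\rangle\le2\sqrt{D(w)}\,\|w\|_G,$$
which implies the other two. Formula (12) follows by iterating the inverse BFGS update $H\mapsto PHP^\top+ss^\top/(s^\top As)$. ∎

## B Proofs of Sections 2 and 3

### B.1 A Hessian of rank one

Write $h_1=\langle e_1,h\rangle$.

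**Lemma B.1.** Let $A=\ell e_1e_1^\top$ with $\ell>0$, and let $K$ be an integer with $1\le K\le m\le d/20$. With probability at least $1-4e^{-cK}$, for every $h$ there is $u\in\operatorname{span}(s_1,\dots,s_m)$ such that
$$\|h\|_B^2\ge\ell h_1^2+\tau\|h-u\|^2$$
and at least one of the following holds:
$$\|h\|_B^2\ge\ell Kh_1^2/4,\qquad\|u\|^2\ge dh_1^2/(32K).$$

*Proof.* By (F1) and (F2), with the stated probability,
$$\sum_{k\le K}\langle e_1,s_k\rangle^2\le2K,\qquad\Big\|\sum_k\alpha_ks_k\Big\|^2\ge\frac d4\|\alpha\|^2\quad\text{for all }\alpha.$$
Take an optimal path from $h$ in (8) and put $u=\sum_k\alpha_ks_k$. Then
$$\|h\|_B^2\ge\ell\sum_k\langle e_1,v_{k-1}\rangle^2+\tau\|h-u\|^2.$$
Keeping only $k=1$ in the sum gives the first claim.

If $|\langle e_1,v_{k-1}\rangle|\ge|h_1|/2$ for all $k\le K$, the first alternative holds. Otherwise the first coordinate has moved by at least $|h_1|/2$ within $K$ steps. Then $2K\|\alpha\|^2\ge h_1^2/4$, which gives the second alternative. ∎

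### B.2 The hard function

Put $\ell=L_1/2$, $e=e_d$ and $\gamma=16\varepsilon/R$. We will choose $A$ and $g$ so that
$$0\preceq A\preceq\ell I,\quad Ae=0,\quad g=g'+\gamma e,\quad g'\in\operatorname{range}A,\quad g'^\top A^+g'\le\varepsilon.$$
In particular, $g\to0$ as $\varepsilon\to0$.

Fix a smooth convex function $\phi$ that vanishes on $[0,1/4]$ and is affine with $\phi(t)\ge2t$ on $[1/2,\infty)$. Set $x_0=0$ and
$$f(x)=\tfrac12\|x\|_A^2+\langle g,x\rangle+\gamma R\,\phi(\|x\|/R).\tag{13}$$
The second and third derivatives of the last term are bounded by $C\varepsilon/R^2$ and $C\varepsilon/R^3$. So Assumption 1.1 holds for small $\varepsilon$.

We have $f(0)=0$, $f(-Re/4)=-4\varepsilon$ and
$$f(x)\ge-\varepsilon/2-\gamma\|x\|+\gamma R\,\phi(\|x\|/R).$$
Thus $f(x)>0$ for $\|x\|\ge R/2$, which gives Assumption 1.2. The same estimates show that
$$f(x^*)\ge-9\varepsilon,\qquad\text{every $\varepsilon$-solution has }\|x\|>R/8.\tag{14}$$

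### B.3 Proof of Theorem 2.1

Suppose that the step $h$ from $x_0$ is accepted with some $\delta>0$. By (3),
$$p:=-\langle g,h\rangle=\|h\|^2_{B+\lambda I}=g^\top(B+\lambda I)^{-1}g.$$
Since $\frac M2\|h\|^3\le p\le\|g\|\|h\|$, we have $\|h\|\le\sqrt{2\|g\|/M}$. This tends to zero with $\varepsilon$, uniformly in $B$ and $\delta$. So for small $\varepsilon$ we have $g_+=g+Ah$, and it suffices to prove $\lambda\ge c\Delta$.

Acceptance implies
$$\|g_+\|^2\le6\lambda\langle g_+,-h\rangle=6\lambda(p-\|h\|_A^2).\tag{15}$$
This is clear if the first term in (4) is the smaller one. Otherwise (4) gives $\|g_+\|^{1/2}\le\sqrt{3M}\|h\|$. Multiplying this by (4) gives $\|g_+\|^2\le3M\|h\|\langle g_+,-h\rangle$, and (15) follows.

Note also that $\|g_+\|\ge\langle e,g_+\rangle=\gamma$.

Let $K=\lfloor\min\{m,\sqrt{d\tau/L_1}\}\rfloor$, and let $K_0$ be a large absolute constant.

**Case 1: $m\le d/20$ and $K\ge K_0$.** Take
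$$A=\ell e_1e_1^\top,\qquad g'=\omega\gamma e_1,\qquad\omega=8\sqrt{L_1/\tau}\ge8.$$
Then $g'^\top A^+g'=O(\varepsilon^2)$, so this choice is admissible.

Let $Q$ be the orthogonal projection onto the span of the samples. The variable $\|Qe\|^2$ has a beta distribution with mean $m/d\le1/20$ and variance at most $1/d$. Since $d\ge20K_0$, with probability at least $0.9$ both $\|Qe\|\le1/4$ and the conclusion of Lemma B.1 hold. On this event,
$$|h_1|\le\sqrt{p/\ell},\qquad|\langle e,h\rangle|\le\|h-Qh\|+\tfrac14\|h\|\le\sqrt{p/\tau}+\tfrac14\sqrt{p/\lambda}.$$
Substituting into $p\le\gamma(|\langle e,h\rangle|+\omega|h_1|)$ gives
$$\sqrt p\le\gamma\big(13\tau^{-1/2}+\tfrac14\lambda^{-1/2}\big).$$
By (15), $\gamma\le3\sqrt{\lambda p}$. Hence $\lambda\ge\tau/156^2$.

Now use the two alternatives of Lemma B.1. We have $p\ge\frac12\min\{\tau,\lambda\}\|u\|^2$ and $d\tau/K\ge L_1K$. So either alternative gives
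$$p\ge\beta h_1^2,\qquad\beta=cL_1K.$$
Together with $p\ge\lambda\langle e,h\rangle^2$, this yields $\sqrt p\le\gamma(\lambda^{-1/2}+\omega\beta^{-1/2})$.

The first coordinate of $g_+$ is $\omega\gamma+\ell h_1$. Therefore
$$\omega\gamma\le\|g_+\|+\ell|h_1|\le\big(3\sqrt\lambda+\ell/\sqrt\beta\big)\sqrt p.$$
Combining the last two bounds,
$$1\le\frac3\omega+3\sqrt{\frac\lambda\beta}+\frac\ell{\omega\sqrt{\lambda\beta}}+\frac\ell\beta.$$
The first term is at most $3/8$. Since $\omega\sqrt\lambda\ge c\sqrt{L_1}$, the last two sum to at most $C/\sqrt K\le1/8$. Thus $\lambda\ge\beta/36\ge c\Delta$.

In the remaining cases $\Delta\le CL_1\min\{1,d/m\}$. Put
$$\Gamma=\frac{20m}{\ell(d-4)},\qquad\nu=\min\Big\{\ell,\frac1{64\Gamma}\Big\}.$$
Then $\nu\ge c\Delta$. We will use $\mathbb E[1/\chi_n^2]=1/(n-2)$.

**Case 2: Case 1 fails and $\tau>\nu/32$.** Take $A=\ell(I-ee^\top)$ and $g'=0$. Apply Lemma A.2 with $w=e$.

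Write $w_k=e+w_k'$ with $w_k'\perp e$, and let $s_k'$ be the part of $s_k$ orthogonal to $e$. The recursion for $w_k$ gives
$$\|w_k'\|^2=\|w'_{k-1}\|^2-\frac{\langle s_k',w'_{k-1}\rangle^2}{\|s_k'\|^2}+\frac{\langle s_k,e\rangle^2}{\|s_k'\|^2}.$$
Taking expectations,
$$\mathbb E\|w_k'\|^2=\Big(1-\frac1{d-1}\Big)\mathbb E\|w'_{k-1}\|^2+\frac1{d-3}.$$
So $\mathbb E\|w_m'\|^2\le(d-1)/(d-3)\le2$. By (11) and (12),
$$\mathbb E\|e\|_H^2\le\frac{4m}{\ell(d-3)}+\frac3\tau\le\frac C\nu.$$
Since $B\succeq B^{\rm BFGS}$, Markov's inequality gives $p\le C\gamma^2/\nu$ for all $\lambda$, with probability at least $0.9$. Then (15) gives $\gamma^2\le6\lambda p$, so $\lambda\ge c\nu$.

**Case 3: Case 1 fails and $\tau\le\nu/32$.** Take
$$A=\operatorname{diag}(\ell I_{d-2},\nu,0),\qquad v=e_{d-1},\qquad g'=\sqrt{\nu\varepsilon}\,v.$$
Both $\|v\|_G^2$ and $\|e\|_G^2$ have mean at most $\Gamma/20$. So both are at most $\Gamma$ with probability at least $0.9$.

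Apply (10) and (11) with $w=Av$. First,
$$D(Av)\le4\nu^2\Gamma\le\nu/16.$$
Exact steps do not increase the $A$-seminorm, so $\|v+z_m\|_A^2\le\nu$. Hence the part of $v+z_m$ orthogonal to $e$ has norm at most $1$. Also $\langle e,z_m\rangle^2\le\Gamma D(Av)\le1$. Therefore
$$v^\top Bv\le\nu/16+2\tau\le\nu/8.$$

Suppose that $\lambda\le\nu/8$. Then
$$p\ge\frac{\langle g,v\rangle^2}{v^\top(B+\lambda I)v}\ge4\varepsilon.$$
By (15), $\nu\langle v,h\rangle^2\le\|h\|_A^2\le p$. It follows that
$$p\le\sqrt{\varepsilon p}+\gamma\|h\|\le p/2+o(\varepsilon),$$
which is impossible for small $\varepsilon$. So $\lambda>\nu/8$.

This proves the statement about (4). The other two statements follow because (5) implies (4). ∎

### B.4 Proof of Theorem 2.2

Let $h_t=x_{t+1}-x_t$. Acceptance gives $\langle\nabla f(x_{t+1}),h_t\rangle\le0$. The trapezoid rule and (3) then give
$$f(x_{t+1})-f(x_t)\le\tfrac12\langle\nabla f(x_t)+\nabla f(x_{t+1}),h_t\rangle+\tfrac{L_2}{12}\|h_t\|^3\le-\tfrac{\delta_t}2\|h_t\|^2.$$
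On the event of Theorem 2.1, all $\delta_t$ are at least $c\Delta$. By (14),
$$\|x_T\|^2\le T\sum_{t<T}\|h_t\|^2\le CT\varepsilon/\Delta.$$
An $\varepsilon$-solution has $\|x_T\|>R/8$, which proves the theorem. ∎

### B.5 Proof of Theorem 2.3

**(a)** Take $f(x)=\frac12\|x\|_A^2$ with
$$A=\operatorname{diag}(L_1I_{d-1},\,8\varepsilon/R^2),\qquad x_0=Re,\qquad e=e_d.$$
Both assumptions hold and $f(x_0)=4\varepsilon$. Every $\varepsilon$-solution satisfies $|\langle e,x\rangle|\le R/2$.

Let $H_t$ be the inverse BFGS matrix for the samples of iteration $t$. With $w=e$, we have $\|w_m\|^2\le2+2L_1\|z_m\|_A^2$. Lemma A.2 gives
$$\mathbb E\|e\|_{H_t}^2\le6\,\mathbb E\|e\|_G^2+\frac2{L_1}\le\frac C{L_1}\max\{1,m/d\}.$$
Since $B_t\succeq H_t^{-1}\succeq A$,
$$f(x_t)-f(x_{t+1})=h_t^\top\big(B_t+\lambda_tI-\tfrac12A\big)h_t\ge\frac{\langle e,h_t\rangle^2}{2\|e\|_{H_t}^2}.$$
By Cauchy–Schwarz, reaching an $\varepsilon$-solution within $T$ steps requires
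$$R^2/4\le8\varepsilon\sum_{t<T}\|e\|_{H_t}^2.$$
Markov's inequality finishes the proof.

**(b)** Let $K$ be the integer part of the minimum in the statement. By decreasing $c$, we may assume that $K$ exceeds a large absolute constant. Then Lemma B.1 with $\ell=L_1$ holds in each of the first $K$ iterations, with probability at least $0.9$.

As long as $|\langle e_1,x_t\rangle|\le2R$, equation (3) gives
$$\|h\|_B^2+\tfrac M2\|h\|^3\le2L_1R|h_1|.$$
The first alternative of the lemma gives $|h_1|\le8R/K$. Under the second, either $\|h-u\|^2$ or $\|h\|^2$ is at least $dh_1^2/(128K)$. These two possibilities give, respectively,
$$|h_1|\le\frac{CL_1RK}{d\tau},\qquad h_1^2\le\frac{CL_1R}M\Big(\frac Kd\Big)^{3/2}.$$
By the definition of $K$, in every case $|h_1|\le CR/K$. So the first coordinate stays in $[R/2,3R/2]$ for $cK$ iterations. ∎

### B.6 Proof of Theorem 3.1

Work on the event of Theorem 2.1, so that $\delta_t\ge c\Delta$ for all $t$. Write $g_{t+1}=\nabla f(x_{t+1})$.

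Convexity gives $\psi_{t+1}(0)\le W_tf(0)=0$. Strong convexity of $\psi_{t+1}$, together with (6) and (14), gives $\frac12\kappa_{2,t}\|y_{t+1}\|^2\le9\varepsilon W_t$. Hence
$$\|y_{t+1}\|\le(t+3)\sqrt{\varepsilon/\delta_t}.$$
By optimality of $y_{t+1}$ and $(t+3)^2\le9b_t$,
$$\Big\|\sum_{j\le t}b_jg_{j+1}\Big\|=\kappa_{2,t}\|y_{t+1}\|+\kappa_{3,t}\|y_{t+1}\|^2\le b_t\big(12\sqrt{\varepsilon\delta_t}+108M\varepsilon/\delta_t\big).$$
For small $\varepsilon$, the right side is at most $13b_t\sqrt{\varepsilon\delta_t}$. Subtracting consecutive sums gives $\|g_{t+1}\|\le26\sqrt{\varepsilon\delta_t}$.

Let $h_t$ be the cubic step of iteration $t$. Since $\tau=L_1$, the sampled matrix dominates the Hessian at the base point of this step. By (3) and Taylor's formula,
$$\langle g_{t+1},-h_t\rangle\ge\lambda_t\|h_t\|^2-\tfrac{L_2}2\|h_t\|^3\ge\delta_t\|h_t\|^2.$$
Thus $\|h_t\|\le26\sqrt{\varepsilon/\delta_t}$.

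Finally, $\|x_{t+1}\|\le\max\{\|x_t\|,\|y_t\|\}+\|h_t\|$. Induction gives $\|x_T\|\le CT\sqrt{\varepsilon/\Delta}$, and (14) completes the proof. ∎

## C Proofs of Section 4

### C.1 Proof of Theorem 4.1

The bound $0\preceq B^{\rm BFGS}\preceq\tau I+mA$ gives the first term of the minimum. For the second, define
$$\varphi(A)=\mathbb E\,\frac{Ass^\top A}{s^\top As}.$$
By symmetry, this matrix is diagonal in an eigenbasis of $A$.

**Lemma C.1.** We have
$$\frac{A^2}{3\operatorname{tr}A}\preceq\varphi(A)\preceq A,\qquad\|\varphi(A)\|\operatorname{tr}A\le4\|A\|^2,\qquad\operatorname{tr}\varphi(A)^{1/2}\le4\sqrt{\operatorname{tr}A}.$$

*Proof.* Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $A$. Writing $1/a=\int_0^\infty e^{-ta}\,dt$, we obtain
$$\varphi_{ii}=\mu_i^2\int_0^\infty(1+2t\mu_i)^{-1}\prod_j(1+2t\mu_j)^{-1/2}\,dt.$$
The integrand is at least $e^{-3t\operatorname{tr}A}$, which gives the lower bound. The bound $\varphi(A)\preceq A$ is Cauchy–Schwarz.

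Suppose that $\beta>0$ and $\sigma:=\sum_j\min\{\mu_j,\beta\}\ge4\beta$. By concavity of the logarithm, the integrand is at most $(1+2t\beta)^{-\sigma/(2\beta)}$. Hence $\varphi_{ii}\le2\mu_i^2/\sigma$.

If $\operatorname{tr}A\ge4\mu_1$, the choice $\beta=\mu_1$ gives the second claim. Otherwise that claim follows from $\varphi(A)\preceq A$.

If $\mu_4>0$, the choice $\beta=\mu_4$ gives $\sum_{i\ge4}\sqrt{\varphi_{ii}}\le\sqrt{2\operatorname{tr}A}$. The first three indices contribute at most $\sqrt{3\operatorname{tr}A}$. ∎

Put
$$\Theta=d\tau+\operatorname{tr}A,\qquad U=45\big(\tau I+(\Theta\varphi(A))^{1/2}\big).$$
Lemma C.1 gives $U\succeq A$, $U\succeq\tau I$, $\operatorname{tr}U\le225\,\Theta$ and $\|U\|\le CL_1\sqrt{1+d\tau/L_1}$. Applied to $U$, it also gives
$$\varphi(U)\succeq\frac{U^2}{3\operatorname{tr}U}\succeq3\varphi(A).\tag{16}$$

In (8), use the path that is exact for $U$, namely $\alpha_k=\langle Us_k,v_{k-1}\rangle/(s_k^\top Us_k)$. It depends linearly on $v$. Define matrices $Y_k,Z_k$ by
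$$\|U^{1/2}v\|_{Y_k}^2=\frac{\langle As_k,v_{k-1}\rangle^2}{a_k},\qquad\|U^{1/2}v\|_{Z_k}^2=\|v_{k-1}\|_U^2-\|v_k\|_U^2.$$
Both lie between $0$ and $I$. Let $\mathbb E_k$ denote expectation given $s_1,\dots,s_{k-1}$. By (16), $3\mathbb E_kY_k\preceq\mathbb E_kZ_k$. Since $\tau I\preceq U$, formula (8) gives
$$U^{-1/2}B^{\rm BFGS}U^{-1/2}\preceq I+\sum_k(Y_k-Z_k).$$

Now use $e^X\preceq I+X+X^2$ for $\|X\|\le1$, and $(Y_k-Z_k)^2\preceq2Y_k+2Z_k$. This gives
$$\mathbb E_ke^{(Y_k-Z_k)/4}\preceq I+\tfrac38\mathbb E_kY_k-\tfrac18\mathbb E_kZ_k\preceq I.$$
The Golden–Thompson inequality $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ then yields
$$\mathbb E\operatorname{tr}\exp\Big(\tfrac14\sum_k(Y_k-Z_k)\Big)\le d.$$
By Markov's inequality, $B^{\rm BFGS}\preceq(1+4\log(d/\zeta))U$ with probability at least $1-\zeta$. ∎

### C.2 Removing the initial matrix

Let $\bar H_n$ be the matrix of the quadratic form $D_n$. The vector $(\langle s_k,w_{k-1}\rangle)_{k\le d}$ is a unit triangular transform of $(\langle s_k,w\rangle)_{k\le d}$. Hence
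$$\det\bar H_d=\frac{\det[s_1,\dots,s_d]^2}{a_1\cdots a_d}>0\quad\text{almost surely}.\tag{17}$$
For $n\ge d$, put $\bar B_n=\bar H_n^{-1}$ and $X_n=\bar B_n-A$.

By (12), $\bar B_m$ is the increasing limit of $B^{\rm BFGS}$ as $\tau\to\infty$. Passing to the limit in (9),
$$v^\top X_mv=\min\Big\{\sum_k\frac{\langle As_k,v_k\rangle^2}{a_k}:\ \text{paths from }v\text{ with }v_m=0\Big\}.\tag{18}$$
In particular, $X_m\succeq0$. Because of the backward numbering, $X_n$ decreases with $n$ on every realization.

Both errors in Theorem 4.2 are dominated by $X_m$. For BFGS this is immediate. For DFP with $\tau=0$, formula (10) gives
$$B^{\rm DFP}=A\bar H_mA\succeq2A-\bar B_m,$$
because $X_m\bar H_mX_m\succeq0$.

It remains to bound $X_m$. By scaling, assume from now on that $\operatorname{tr}A=d$.

### C.3 A trace bound for every Hessian

**Lemma C.2.** For $m\ge2d$, with probability at least $0.9$,
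$$\operatorname{tr}X_m\le C\,(\operatorname{tr}A)\,\frac dm\log\frac{em}d.$$

*Proof.* Let $\Lambda_n=\mathbb E\log\det\bar H_n$ and $\rho_s=s^\top As$. The determinant in (17) is squared Gaussian, with the law of a product of independent variables $\chi_1^2,\dots,\chi_d^2$. Also $\mathbb E\log a_k\le\log d$. Hence $\Lambda_d\ge-Cd$.

By (11), the Cauchy–Binet formula and Hadamard's inequality,
$$\det\bar H_n\le4^d\sum_{|J|=d}\ \prod_{k\in J}\frac{\|s_k\|^2}{a_k},$$
where $J$ ranges over subsets of $\{1,\dots,n\}$. Convexity of $t\mapsto t^{-1/4}$ and symmetry give
$$\mathbb E\Big(\frac{\|s\|^2}{\rho_s}\Big)^{1/4}\le\mathbb E\Big(\frac{\|s\|^2}{d\langle e_1,s\rangle^2}\Big)^{1/4}\le C.$$
Therefore $\mathbb E(\det\bar H_n)^{1/4}\le C^d\binom nd$, and so $\Lambda_n\le Cd\log(en/d)$.

The matrix $\bar B_{n+1}$ has the law of $\mathrm{BFGS}(\bar B_n,s)$ for an independent $s$. The identity $\det\mathrm{BFGS}(B,s)=\det B\cdot\rho_s/(s^\top Bs)$ shows that
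$$\Lambda_{n+1}-\Lambda_n=\mathbb E\log\big(1+s^\top X_ns/\rho_s\big).$$
These increments are nonincreasing in $n$, so the last one is at most their average:
$$\mathbb E\log\big(1+s^\top X_ms/\rho_s\big)\le\frac{\Lambda_{m+1}-\Lambda_d}{m+1-d}\le C\frac dm\log\frac{em}d.$$

Condition on $X_m$. By the Paley–Zygmund inequality, $s^\top X_ms\ge\frac12\operatorname{tr}X_m$ with probability at least $1/12$. Also $\rho_s>24d$ with probability at most $1/24$. Hence
$$\mathbb E\log\Big(1+\frac{\operatorname{tr}X_m}{48d}\Big)\le C\frac dm\log\frac{em}d.$$
The right side is bounded by an absolute constant, so Markov's inequality gives the claim. ∎

If $\operatorname{tr}A\le C\|A\|\log m$, Lemma C.2 already proves Theorem 4.2. Otherwise it suffices to prove (7).

### C.4 Hessians of large effective rank

Assume now that $d=\operatorname{tr}A\ge C\|A\|\log m$. Since $\|A\|\ge1$, also $d\ge C\log m$. Put $N=A+I$. Our goal is $X_m\preceq C(d/m)N$.

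Call $s_k$ *good* if $a_k$ and $\|s_k\|^2$ both lie in $[d/2,2d]$. By (F1), all $m$ samples are good with probability at least $0.99$.

We will show that exact paths remain bounded, and that a block of $O(d)$ samples can bring any vector to zero at bounded cost. The first fact needs a scalar estimate.

**Lemma C.3.** Let $V$ and $Z$ be centered Gaussian variables with $\mathbb EZ^2\le1$. Let $\eta\in[0,2]$ be a random variable with $\mathbb P(\eta\ge1/2)\ge3/4$ and $\mathbb E[\eta VZ]\ge0$. No independence is assumed. Then there is an absolute constant $C_1$ such that
$$\mathbb E\exp(-\eta VZ-C_1\eta V^2)\le1.$$

*Proof.* Let $\sigma^2=\mathbb EV^2$. By Cauchy–Schwarz, the square of the expectation is at most $I_1I_2$, where
$$I_1=\mathbb Ee^{-2\eta VZ-16\eta V^2},\qquad I_2=\mathbb Ee^{-(2C_1-16)\eta V^2}.$$
Completing the square gives $I_1\le\mathbb Ee^{Z^2/8}\le2/\sqrt3$.

For $\sigma\le1/16$, the inequality $e^t\le1+t+\frac12t^2e^{|t|}$ and the sign assumption give
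$$I_1\le\mathbb Ee^{-2\eta VZ}\le1+C\sigma^2.$$
Thus $I_1\le\min\{2/\sqrt3,\,1+C\sigma^2\}$ for all $\sigma$.

With probability at least $1/2$, both $\eta\ge1/2$ and $|V|\ge\sigma/4$. So $I_2\le\frac12(1+e^{-t})$, where $t=(2C_1-16)\sigma^2/32$.

If $t\ge1$, then $I_1I_2<1$. If $t<1$, then $I_1I_2\le(1+C\sigma^2)(1-t/4)$, which is at most $1$ for large $C_1$. ∎

**Lemma C.4.** With probability at least $0.98$, every exact path satisfies $\|v_k\|_N\le C\|v\|_N$ for all $k\le m$.

*Proof.* Modify the exact path by skipping the steps that are not good. It is still linear in $v$, and it is unchanged when all samples are good. Its coefficients are $\alpha_k=\eta_kV_k/d$, where
$$V_k=\langle s_k,Av_{k-1}\rangle,\qquad\eta_k=\frac d{a_k}\mathbf 1\{s_k\text{ is good}\}.$$

Fix $v$ with $\|v\|_N=1$. Step $k$ lowers the squared $A$-seminorm by $a_k\alpha_k^2=\eta_kV_k^2/d$. Therefore
$$\|v_k\|_A\le1,\qquad\sum_k\eta_kV_k^2\le d,\qquad\sum_k\alpha_k^2\|s_k\|^2\le4.$$

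Let $\rho$ be a large absolute constant. Stop the process when $\|v_k\|$ first exceeds $\rho$, and put $Z_k=\langle s_k,v_{k-1}\rangle/\rho$.

The matrix $\mathbb E[\eta_ks_ks_k^\top]$ is positive semidefinite, and by symmetry it is diagonal in an eigenbasis of $A$. Hence $\mathbb E_k[\eta_kV_kZ_k]\ge0$. By Lemma C.3, the stopped process
$$\exp\Big(-\sum_{j\le k}\big(\eta_jV_jZ_j+C_1\eta_jV_j^2\big)\Big)$$
is a supermartingale. By the maximal inequality, it stays below $e^{5d}$ with probability at least $1-e^{-5d}$.

On this event, for every $k$ up to and including the stopping time,
$$\|v_k\|^2=\|v\|^2-\frac{2\rho}d\sum_{j\le k}\eta_jV_jZ_j+\sum_{j\le k}\alpha_j^2\|s_j\|^2\le5+2\rho(C_1+5)\le\rho^2.$$
So the process never stops. A union bound over a $1/2$-net of the unit sphere of $\|\cdot\|_N$, which has at most $5^d$ points, completes the proof. ∎

**Lemma C.5.** There is an absolute integer $C_2$ such that the following holds for $n=C_2d$. Outside an event of probability $3e^{-d}$, if $s_1,\dots,s_n$ are good, then $\bar B_n\preceq CN$.

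*Proof.* In this proof, $G$ and $D$ refer to these $n$ samples. By (F2), outside an event of probability $2e^{-n/2}$, good samples satisfy $\|G\|\le\Gamma:=18C_2$. Then (11) gives $\|z_k\|^2\le\Gamma D(w)$ for all $k\le n$. Consequently,
$$\|z_n\|_N^2\le\Gamma\big(D(w)+\|z_n\|_A^2\big)=-2\Gamma\langle w,z_n\rangle\le2\Gamma\|w\|_{N^{-1}}\|z_n\|_N.$$
It follows that
$$D(w)\le4\Gamma\|w\|_{N^{-1}}^2\quad\text{for all }w.\tag{19}$$

Now fix $w$ with $\|w\|_{N^{-1}}=1$. The variables $\xi_k=\langle s_k,w_{k-1}\rangle/\|w_{k-1}\|$ are independent and standard Gaussian. (If $w_{k-1}=0$, use any fixed unit vector.) Thus $\sum_k\xi_k^2\ge n/2$ with probability at least $1-e^{-n/16}$.

We claim that in this case $D(w)>1/\Gamma$. Suppose not. Then $\|z_k\|\le1$ and $q(z_k)\ge-1/4$ for all $k$. The point $\hat z=-N^{-1}w$ satisfies $\|\hat z\|\le1$ and $q(\hat z)\le-1/2$. By convexity,
$$1/4\le\langle w_k,z_k-\hat z\rangle\le2\|w_k\|.$$
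Hence
$$D(w)\ge\frac1{128d}\sum_k\xi_k^2\ge\frac{C_2}{256}>\frac1\Gamma,$$
which is a contradiction.

Apply the claim on a $1/(4\Gamma)$-net of the unit sphere of $\|\cdot\|_{N^{-1}}$. For large $C_2$, the failure probability is at most $(9\Gamma)^de^{-n/16}\le e^{-d}$.

Since $\sqrt D$ is a seminorm, (19) extends the bound from the net to $\sqrt{D(w)}\ge1/(2\sqrt\Gamma)$ on the whole sphere. This says that $\bar B_n\preceq4\Gamma N$. ∎

**Proof of (7).** Split the samples into $J=\lfloor m/n\rfloor$ consecutive blocks of length $n$, followed by a remainder. Recall that $J\le m$ and $d\ge C\log m$. So with probability at least $0.9$, all samples are good, Lemma C.4 holds, and Lemma C.5 holds for every block.

Fix $v$. For each $j\le J$, build a path from $v$ as follows.

1. Follow the exact path until block $j$ begins.
2. Within block $j$, follow the path to zero that is optimal in (18) for this block.
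3. Remain at zero afterwards.

The *residual vector* $(\langle As_k,v_k\rangle/\sqrt{a_k})_k$ of this path is supported on block $j$. By Lemmas C.4 and C.5, its squared norm is at most $C\|v\|_N^2$.

The average of these $J$ paths is again a path from $v$ to zero. Its residual vector is the average of $J$ vectors with disjoint supports. Hence (18) gives
$$v^\top X_mv\le\frac CJ\|v\|_N^2\le C\frac dm\|v\|_N^2.$$
Undoing the normalization $\operatorname{tr}A=d$ gives (7). This completes the proof of Theorem 4.2. ∎

### C.5 Proof of Corollary 4.3

**(a)** Condition on the past and apply Theorem 4.1 at each iteration with $\zeta=1/(10T)$. With probability at least $0.9$, all $T$ errors are at most $C\Delta\log(dT)$. By (5), doubling stops no later than when $\delta$ passes this level.

**(b)** Since $B_t\succeq\nabla^2f(x_t)$, the cubic model majorizes $f$. Thus $F_t=f(x_t)-f(x^*)$ is nonincreasing.

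Let $\bar\delta=CL_1(d/m)\log^2m$. Call iteration $t$ *successful* if $\|B_t-\nabla^2f(x_t)\|\le\bar\delta$. By Theorem 4.2, each iteration is successful with conditional probability at least $0.9$.

On a successful iteration, evaluate the model at $x_t+\theta(x^*-x_t)$. This gives
$$F_{t+1}\le(1-\theta)F_t+\tfrac12\bar\delta R^2\theta^2+\tfrac13MR^3\theta^3\qquad(0\le\theta\le1).$$
Number the successful iterations $j=0,1,\dots$ and take $\theta=\theta_j$ at the $j$-th one. Multiply by $W_j$ and sum, using $W_j(1-\theta_j)=W_{j-1}$ with $W_{-1}=0$. After $n$ successes, the gap is at most
$$C\big(\bar\delta R^2/n+MR^3/n^2\big).$$
The expected number of iterations needed for $n$ successes is at most $n/0.9$. ∎
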